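\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}
\usepackage[T1]{fontenc}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\kl}{\mathrm{kl}}

\title{\LARGE\bf The Exact Price of Unknown Correlations in Social Learning\\ with Discrete Multiview Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents who observe the world through several views often know the likelihood of each view, but not how the views are correlated. We determine how much time this ignorance costs. A network with $d$ agent--view streams must identify the true state, with error probability at most $\delta\le 1/4$, under every joint law that has the given marginals. We compare its expected decision time with that of the fastest centralized rule that meets the same requirement but is designed for the actual joint law. We assume a bounded number of states, observations that are i.i.d.\ over time, and correct marginal likelihoods on finite signal spaces, bounded below by a constant. We prove that the best worst-case ratio of the two times is of order $1+\sqrt{\log d/\log(1/\delta)}$. We also find its exact limit when $\delta\to0$ and $\log d/\log(1/\delta)$ converges. The limit is attained by a multiplicative update of the view weights that needs no jointly observed training data. A version that keeps signals and likelihoods local pays at most a further factor of order the square root of the network diameter, plus a transmission delay.
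\end{abstract}

\section{Introduction}

In non-Bayesian social learning, agents identify an unknown state by combining private signals with messages from their neighbors \cite{jadbabaie,lalitha,nedic,mitra}. Each agent needs only the marginal likelihood of its own signal. Sui, Cao, Vlaski, Guan and Leng \cite{sui} extended this approach to agents with several views of the state. They argue that a joint likelihood for the views takes too much data to build, and they pool the views geometrically with fixed weights instead. With correct marginals, their rule learns the truth under any correlations. Its rate of convergence is a weighted average of marginal divergences, so that rate never benefits from the correlations.

This leaves a basic question. \emph{How much faster could the agents learn if they were told how their views are correlated?} The decay rate of the beliefs cannot settle it, because that rate can be inflated at will \cite{scala}. We use the expected time needed to reach a decision with error probability at most $\delta$, and require this error bound under all correlations. The benchmark is an oracle that sees all signals and is told the actual joint law in advance. It may tune its rule to that law, but the rule must keep the error bound if the tip is false. Correlations can change the oracle's time by an unbounded factor, even for two binary views. With $d$ streams, the joint law has exponentially many parameters.

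We show that the tip is worth very little. Suppose that the number of states is bounded, that observations are i.i.d.\ over time, and that the marginal likelihoods are correct, discrete and at least $q>0$. Write $L=\log(1/\delta)$, with $\delta\le1/4$. Our results are as follows.
\begin{itemize}
\item One explicit strategy is within a factor $O(1+\sqrt{\log d/L})$ of the oracle for \emph{every} joint law, however weak the signals are. In the worst case, no rule has a factor of smaller order (Theorems 1 and 3).
\item If $\delta\to0$ and $\log d/L\to\beta<\infty$, the optimal factor converges to a constant $\rho_q(\beta)$ given by a variational formula in three real variables (Theorem 2). At high confidence, unknown correlations are therefore free if and only if $\log d=o(L)$.
\item The strategy runs on any strongly connected network, with a number of scalars per link that does not depend on $d$. The network enters the bound only through its diameter (Corollary 1).
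\end{itemize}

Within social learning, the known results on matching the error exponent of a centralized decision maker assume independence across agents; see the account in \cite{scala}. De Oliveira, Ishii and Lin \cite{oliveira} study known marginals with unknown correlations in a static decision problem. They optimize against the worst joint law, and find that with two states and two actions one should use a single source. We ask for near-optimality under each joint law, which requires combining sources.

The closest results come from sequential testing by betting. Averaging evidence is valid under any dependence \cite{vovk}, and the best bet is dual to a reverse information projection \cite{larsson}. For a fixed problem and $\delta\to0$, the first-order optimal testing time is known in wide generality \cite{agrawal,waudby,saha,degenne}. Bets that exploit covariances are studied in \cite{multivariate}. A standard way to learn the best bet is the universal portfolio \cite{cover}. In our setting its regret bound after $t$ rounds is of order $d\log t$, so it guarantees a constant factor only when $L$ is at least of that order. We need only $L$ of order $\log d$, with no dependence on $t$. To our knowledge, neither this bound nor a matching converse was known.

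Our strategy uses familiar tools: multiplicative and implicit updates \cite{kivinen,helmbold}, fractional Kelly betting \cite{maclean}, exact treatment of a known term in the objective \cite{duchi}, and the self-bounding property of smooth losses \cite{srebro}. The new point is that the marginal likelihoods determine the \emph{mean} payoff of every bet, so only its \emph{risk} has to be learned. This leads to a pointwise inequality whose best constant, by duality, also gives the converse.

Section II formulates the problem and describes the strategy. Section III contains the assumptions, results and proofs. Section IV gives two examples, and Section V concludes.

\section{Preliminaries and the model}

\subsection{Problem formulation}

There are $n$ agents with $p$ views each, and a true state $\theta^*$ in a set $\Theta$ of $m\ge2$ states. We call an agent--view pair $j=(i,l)$ a \emph{stream}, so there are $d=np$ streams. In round $t=1,2,\ldots$, stream $j$ produces a signal $s_{j,t}$ in a finite set $S_j$ with $|S_j|\ge2$. Its likelihood under state $\theta$ is $\ell_j(\cdot|\theta)$. Messages travel along a directed graph $\mathcal G$, one hop per round.

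Let $\Pi(\theta)$ be the set of all laws on $\prod_jS_j$ with marginals $\ell_j(\cdot|\theta)$. The vectors $(s_{j,t})_j$ are i.i.d.\ in $t$, with an unknown law $P\in\Pi(\theta^*)$. This is Circumstance 1 of \cite{sui}. It allows any dependence across views and across agents. We write $\PP_P$ and $\E_P$ for probability and expectation under $P$. Logarithms are natural, and $\kl(x\|y)$ is the Kullback--Leibler divergence between Bernoulli laws with means $x$ and $y$.

A \emph{rule} consists of a stopping time $\sigma$ and a decision $\hat\theta$ made at time $\sigma$. It may use all streams and independent randomness. Throughout, $0<\delta\le1/4$ and $L=\log(1/\delta)$. A rule is \emph{$\delta$-reliable} if
\[
\PP_Q(\sigma<\infty,\ \hat\theta=\theta)\ge1-\delta\qquad\text{for all }\theta\in\Theta\text{ and all }Q\in\Pi(\theta).
\]
The \emph{oracle time} $T^*(P,\delta)$ is the infimum of $\E_P\sigma$ over all $\delta$-reliable rules. Here the rule may be chosen with knowledge of $P$. The \emph{price of unknown correlations} is
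\begin{equation}\label{price}
\mathcal C(d,\delta)=\sup_{\text{models}}\ \inf_{\delta\text{-reliable rules}}\ \sup_{\theta^*,\ P\in\Pi(\theta^*)}\ \frac{\E_P\sigma}{T^*(P,\delta)}.
\end{equation}
The first supremum is over likelihoods with $d$ streams and at most $m$ states that satisfy Assumptions 2 and 3 below. The number $m$ and the likelihood bound $q\in(0,1/2)$ of Assumption 2 are fixed. Clearly $\mathcal C(d,\delta)\ge1$.

\subsection{A social learning strategy with adaptive view weights}

Let $I=(0,1/q)$ and define
\[
\phi(x)=x-1-\log x\quad(x>0),\qquad b(h,g)=\kl(qh\|qg)\quad(g,h\in I).
\]
For $\lambda\in(0,1)$, let $\kappa_q(\lambda)$ be the least $\kappa\ge0$ such that
\begin{equation}\label{kappa}
\phi(1-\lambda+\lambda g)\le\lambda\phi(h)+\kappa\,b(h,g)\qquad\text{for all }g,h\in I.
\end{equation}
Lemma 2 shows that it is positive and finite. The strategy has three parameters: a stake $\lambda\in(0,1)$, a number $\kappa\ge\kappa_q(\lambda)$, and an integer lag $\Delta\ge1$ that leaves time for communication.

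For $g\in I$, let $\hat h(g)$ minimize the right side of \eqref{kappa} over $h\in I$. That function is strictly convex, and its derivative tends to $-\infty$ and $+\infty$ at the two ends of $I$. Hence $\hat h=\hat h(g)$ is the unique solution of
\begin{equation}\label{foc}
\log\frac{q\hat h}{1-q\hat h}=\log\frac{qg}{1-qg}-\frac{\xi}{q},\qquad\text{where }\xi=\xi(g)=\frac\lambda\kappa\Big(1-\frac1{\hat h}\Big).
\end{equation}

The network keeps a weight for each pair $a=(j,s)$ with $s\in S_j$. There are $N=\sum_j|S_j|$ such pairs. For each ordered pair of distinct states $(\theta',\theta)$, it runs a separate recursion that collects evidence for $\theta'$ against $\theta$. Put
\[
r_{a,t}=\frac{\mathbf 1\{s_{j,t}=s\}}{\ell_j(s|\theta)},\qquad \bar r_a=\frac{\ell_j(s|\theta')}{\ell_j(s|\theta)}.
\]
The mean of $r_{a,t}$ is $1$ under every law in $\Pi(\theta)$, and $\bar r_a$ under every law in $\Pi(\theta')$. Start with $W_0=1$ and $v_{a,t}=1/N$ for $t\le0$. Each round has three steps, where $\propto$ denotes normalization to a probability vector over $a$.

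1) Likelihood update:
\[
w_{a,t}\propto v_{a,t-\Delta}\exp(\lambda\bar r_a/\kappa).
\]

2) Information aggregation:
\[
g_t=\langle w_t,r_t\rangle,\qquad y_t=1-\lambda+\lambda g_t,\qquad W_t=W_{t-1}y_t.
\]

3) Correlation update:
\[
v_{a,t}\propto w_{a,t}\exp\big(-\xi(g_t)\,r_{a,t}\big).
\]

Note that $g_t\in I$, since the weights are positive and $r_t\in[0,1/q]^N$ has both zero and nonzero entries. Step 3 lowers the weight of signals that occur when the aggregate is already large, and raises the weight of signals that occur when it is small.

Write $W_t(\theta',\theta)$ for the resulting evidence. State $\theta$ is discarded at the first time $\tau(\theta)$ at which $W_t(\theta',\theta)\ge(m-1)/\delta$ for some $\theta'\ne\theta$. The strategy stops at the first time $\sigma$ at which at most one state remains. It outputs that state, or an arbitrary one if none remains. Its beliefs are $\mu_t(\theta)\propto1/\sum_{\theta'\ne\theta}W_t(\theta',\theta)$.

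\section{Assumptions and results}

\begin{assumption}[Communication network]
The graph $\mathcal G$ is strongly connected, with diameter at most $D$ for an integer $D\ge1$.
\end{assumption}

\begin{assumption}[Signal structure]
We have $\ell_j(s|\theta)\ge q$ for all $j$, $s$ and $\theta$. In particular, $N\le d/q$.
\end{assumption}

\begin{assumption}[Global identifiability]
For any $\theta\ne\theta'$, some stream $j$ has $\ell_j(\cdot|\theta)\ne\ell_j(\cdot|\theta')$.
\end{assumption}

Assumption 1 is used only in Corollary 1. We repeatedly use Ville's inequality: a nonnegative martingale that starts at $1$ ever reaches $x$ with probability at most $1/x$.

We first describe the oracle. For $P\in\Pi(\theta^*)$ and $\theta\ne\theta^*$, define
\[
R(P,\theta)=\min_{Q\in\Pi(\theta)}\KL(P\|Q),\qquad R(P)=\min_{\theta\ne\theta^*}R(P,\theta).
\]
Below, $r_t$ and $\bar r$ refer to the pair $(\theta^*,\theta)$. The probability vector $u^0_{(j,s)}=\ell_j(s|\theta)/d$ satisfies $\langle u^0,r_t\rangle\equiv1$. The next lemma specializes the duality of \cite{larsson} and the bounds of Wald \cite{wald}. We include a proof for completeness.

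\begin{lemma}
Under Assumptions 2 and 3, the following hold.

a) $R(P,\theta)=\max_u\E_P\log\langle u,r_1\rangle$, where $u$ ranges over probability vectors. A maximizer satisfies $\E_P[1/\langle u,r_1\rangle]\le1$. Moreover, $0<R(P,\theta)\le\log(1/q)$.

b) $T^*(P,\delta)\ge\kl(1-\delta\|\delta)/R(P)\ge L/(3R(P))$.

c) If there are two states, then $T^*(P,\delta)\le(L+\log(2/q))/R(P)$.
\end{lemma}

\begin{proof}
a) Let $h=\langle u,r_1\rangle$. For $Q\in\Pi(\theta)$ we have $\E_Qh=1$, so Jensen's inequality gives $\E_P\log h\le\KL(P\|Q)$.

Now let $u$ be a maximizer. Its value is at least that of $u^0$, so $h>0$ on the support of $P$. Differentiating toward the vertex $a$ of the simplex gives $\E_P[r_{a,1}/h]\le1$. Hence each marginal of the measure $P/h$ is dominated by the corresponding $\ell_j(\cdot|\theta)$. In particular, $\E_P[1/h]\le1$. The $d$ marginal deficits have the same total mass. If that mass is positive, add to $P/h$ that mass times the product of the normalized deficits. We obtain $Q\in\Pi(\theta)$ with $Q\ge P/h$, so $\KL(P\|Q)\le\E_P\log h$.

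Finally, $h\le1/q$, and data processing gives $R(P,\theta)\ge\max_j\KL(\ell_j(\cdot|\theta^*)\|\ell_j(\cdot|\theta))>0$.

b) Take a $\delta$-reliable rule, a law $Q$ attaining $R(P)$, and $F_T=\{\sigma\le T,\hat\theta=\theta^*\}$. Wald's identity and data processing give
\[
R(P)\,\E_P[\sigma\wedge T]\ge\kl\big(\PP_P(F_T)\,\|\,\PP_Q(F_T)\big).
\]
Here $\PP_Q(F_T)\le\delta$ and $\lim_T\PP_P(F_T)\ge1-\delta$. This proves the first inequality. The second follows from $\kl(1-\delta\|\delta)=(1-2\delta)\log((1-\delta)/\delta)$ and $\delta\le1/4$.

c) Let $h_t=\langle u,r_t\rangle$ for a maximizer $u$. Let $\Lambda_t$ be the cumulative likelihood ratio of $\theta^*$ to $\theta$ in one informative stream. Stop and declare $\theta^*$ when $\frac12(\Lambda_t+\prod_{k\le t}h_k)\ge1/\delta$, or declare $\theta$ when $1/\Lambda_t\ge1/\delta$, whichever comes first. Ville's inequality and the law of large numbers for $\log\Lambda_t$ show that this rule is $\delta$-reliable. It stops no later than the first time at which $\sum_{k\le t}\log h_k\ge\log(2/\delta)$. The overshoot is at most $\log(1/q)$, so Wald's identity gives the bound.
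\end{proof}

\begin{lemma}
For every $\lambda\in(0,1)$,
\[
\frac{1-q}{q}\cdot\frac{\lambda^2}{1-\lambda}\le\kappa_q(\lambda)\le\frac1{2q^2}\cdot\frac{\lambda^2}{1-\lambda}.
\]
\end{lemma}

\begin{proof}
For the lower bound, put $g=1+x$ and $h=1+\lambda x$ in \eqref{kappa}, and let $x\to0$. The inequality becomes $(1-\lambda)\phi(h)\le\kappa b(h,g)$, where $\phi(h)\sim\lambda^2x^2/2$ and $b(h,g)\sim q(1-\lambda)^2x^2/(2(1-q))$.

For the upper bound, let $\kappa=\lambda^2/(2q^2(1-\lambda))$ and put
\[
y=1-\lambda+\lambda g,\quad\psi=1-\frac1y,\quad z=-\frac{\lambda\psi}{\kappa q},\quad\Gamma=\log(1-qg+qge^z)-qgz.
\]
Convexity gives $\phi(h)\ge\phi(y)+\psi(h-y)$. The variational formula for relative entropy gives $b(h,g)\ge zq(h-g)-\Gamma$. Also $\lambda(g-y)=(1-\lambda)(y-1)$ and $\psi(y-1)-\phi(y)=\phi(1/y)$. Together these yield
\[
\lambda\phi(h)+\kappa b(h,g)-\phi(y)\ge(1-\lambda)\phi(1/y)-\kappa\Gamma.
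\]
It remains to show that the right side is nonnegative.

If $g\ge1$, then $0\le\psi<1$ and $\phi(1/y)=\phi(1-\psi)\ge\psi^2/2$. Hoeffding's lemma gives $\kappa\Gamma\le\kappa z^2/8=(1-\lambda)\psi^2/4$, which suffices.

If $g<1$, then $\phi(1/y)\ge y\psi^2/2$, because $\phi(x)\ge(x-1)^2/(2x)$ for $x\ge1$. Since $\kappa q\ge\lambda^2/(1-\lambda)$ and $-\psi=\lambda(1-g)/y$, we have $0<z\le(1-\lambda)(1-g)/y=1-g/y$. Therefore
\[
\Gamma\le qg(e^z-1-z)\le\frac{qgz^2}{2(1-z)}\le\frac{qyz^2}2,
\]
and $\kappa\Gamma\le\lambda^2y\psi^2/(2\kappa q)\le(1-\lambda)y\psi^2/2$, as required.
\end{proof}

The next inequality is the core of the upper bound. It holds for every sequence of signals.

\begin{lemma}
Under Assumption 2, let $u$ be a probability vector with $h_t=\langle u,r_t\rangle>0$ for $t\le T$, and write $\hat h_t=\hat h(g_t)$. Then
\begin{equation}\label{path}
\log W_T\ge\lambda\sum_{t=1}^T\Big[\log h_t+\phi(h_t/\hat h_t)+\langle w_t-u,r_t-\bar r\rangle\Big]-\Delta\kappa\log N.
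\end{equation}
\end{lemma}

\begin{proof}
Let $Z$ be the normalizer in Step 1. Then $0\le\KL(w_t\|v_{t-\Delta})=\lambda\langle w_t,\bar r\rangle/\kappa-\log Z$. Hence
\begin{equation}\label{one}
\kappa\big[\KL(u\|w_t)-\KL(u\|v_{t-\Delta})\big]=\kappa\log Z-\lambda\langle u,\bar r\rangle\le\lambda\langle w_t-u,\bar r\rangle.
\end{equation}

For Step 3 we omit the index $t$. Since $0\le r_a\le1/q$, convexity gives
\[
\sum_aw_ae^{-\xi r_a}\le Z':=1-qg+qge^{-\xi/q}.
\]
By \eqref{foc}, $q\hat h=qge^{-\xi/q}/Z'$, so $b(\hat h,g)=-\xi\hat h-\log Z'$. We also have the identity $(1-1/\hat h)(h-\hat h)=\phi(h)-\phi(\hat h)-\phi(h/\hat h)$. It follows that
\begin{equation}\label{three}
\begin{aligned}
\kappa\big[\KL(u\|v)-\KL(u\|w)\big]&\le\kappa\xi h+\kappa\log Z'=\kappa\xi(h-\hat h)-\kappa b(\hat h,g)\\
&=\lambda\phi(h)-\lambda\phi(h/\hat h)-\big[\lambda\phi(\hat h)+\kappa b(\hat h,g)\big]\\
&\le\lambda\phi(h)-\lambda\phi(h/\hat h)-\phi(y),
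\end{aligned}
\end{equation}
where the last step is \eqref{kappa}.

Add \eqref{one} and \eqref{three}, and sum over $t\le T$. The left side telescopes within each residue class modulo $\Delta$, so it is at least $-\Delta\kappa\log N$. On the right side substitute $\lambda\phi(h)-\phi(y)=\log y-\lambda\log h-\lambda\langle w-u,r\rangle$. Rearranging gives \eqref{path}.
\end{proof}

\begin{theorem}
Under Assumptions 2 and 3, the strategy is $\delta$-reliable. Put $L'=\log\frac{m-1}{q\delta}$ and $U=L'+\Delta\kappa\log N$. For every $P\in\Pi(\theta^*)$ we have $\mu_t(\theta^*)\to1$ almost surely, and
\begin{equation}\label{upper}
\E_P\tau(\theta)\le\frac{U}{\lambda R(P,\theta)}\quad(\theta\ne\theta^*),\qquad
\E_P\sigma\le\frac{U+Cm\sqrt U}{\lambda R(P)},
\end{equation}
where $C$ depends only on $q$, $\lambda$ and $\kappa$. In particular, the choice $\frac{\lambda}{1-\lambda}=q\sqrt{\frac{2L'}{\Delta\log N}}$ and $\kappa=\frac{\lambda^2}{2q^2(1-\lambda)}$ gives
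\begin{equation}\label{explicit}
\E_P\tau(\theta)\le\frac{L'+q^{-1}\sqrt{2\Delta L'\log N}}{R(P,\theta)}.
\end{equation}
\end{theorem}

\begin{proof}
Fix $\theta\ne\theta^*$, and write $R=R(P,\theta)$ and $W_t=W_t(\theta^*,\theta)$. Let $\tau\ge\tau(\theta)$ be the first time at which $W_t\ge(m-1)/\delta$. Since $y_t\le1/q$, we have $\log W_{\tau\wedge T}\le L'$.

Take the maximizer $u$ of Lemma 1a). The vector $w_t$ is determined before round $t$, and $\E_Pr_t=\bar r$. Hence
\[
M_T=\sum_{t\le T}\big[\log h_t-R+\langle w_t-u,r_t-\bar r\rangle\big]
\]
is a martingale with bounded increments. By \eqref{path} and $\phi\ge0$,
\begin{equation}\label{stopped}
\lambda R\,(\tau\wedge T)\le U-\lambda M_{\tau\wedge T}.
\end{equation}
Taking expectations and letting $T\to\infty$ gives $\E_P\tau\le U/(\lambda R)$. This is the first bound in \eqref{upper}. The stated choice of $\kappa$ is admissible by Lemma 2, and substitution gives \eqref{explicit}.

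Thus every false state is discarded almost surely. Each $W_t(\theta',\theta^*)$ is a nonnegative martingale under $P$. By Ville's inequality and a union bound, $\theta^*$ is ever discarded with probability at most $\delta$. So the strategy is $\delta$-reliable. These martingales are also almost surely bounded, while \eqref{path} and $M_T/T\to0$ give $W_t(\theta^*,\theta)\to\infty$. Hence $\mu_t(\theta^*)\to1$.

To bound $\E_P\sigma$ we estimate $\E_PM_\tau^2$. There is a constant $C_1=C_1(q,\lambda,\kappa)$ such that
\begin{equation}\label{compare}
\phi(h)^2\le C_1\phi(1/h)\quad(0<h\le1/q),\qquad (g-1)^2\le C_1\phi(1/\hat h(g))\quad(g\in I).
\end{equation}
The first inequality holds because $\phi(h)^2/\phi(1/h)$ tends to $0$ as $h\to0$ and as $h\to1$. For the second, \eqref{foc} gives $|g-\hat h|\le\lambda|1-1/\hat h|/(4\kappa q^2)$. If $\hat h\ge1/2$, it follows that $(g-1)^2=O((\hat h-1)^2)=O(\phi(1/\hat h))$. If $\hat h<1/2$, then $\phi(1/\hat h)\ge\phi(2)$ and $|g-1|\le1/q$.

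Lemma 1a) gives $\E_P\phi(1/h_t)=\E_P[1/h_t]-1+R\le R$. Applying \eqref{path} with $u^0$ in place of $u$, and stopping as above, gives
\[
\E_P\sum_{t\le\tau}\phi(1/\hat h_t)\le U/\lambda.
\]
The increment of $M$ is $g_t-1-\phi(h_t)$ minus its conditional mean. Therefore \eqref{compare} and Fatou's lemma yield
\[
\E_PM_\tau^2\le2C_1\big(U/\lambda+R\,\E_P\tau\big)\le4C_1U/\lambda.
\]
Finally, $\sigma\le\max_{\theta\ne\theta^*}\tau(\theta)$. By \eqref{stopped}, $\lambda R(P)\sigma$ is at most $U$ plus the sum of the $m-1$ variables $\lambda|M_\tau|$, one for each false state. Taking expectations proves the second bound in \eqref{upper}.
\end{proof}

The bound \eqref{explicit} depends on $P$ only through the oracle's rate. Theorem 1 and Lemma 1b) suggest the constant
\begin{equation}\label{rho}
\rho_q(\beta)=\inf_{0<\lambda<1}\frac{1+\beta\,\kappa_q(\lambda)}{\lambda},\qquad\beta\ge0.
\end{equation}
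Substituting the bounds of Lemma 2 and optimizing over $\lambda/(1-\lambda)$ gives
\begin{equation}\label{rhobounds}
1+2\sqrt{\frac{(1-q)\beta}q}\le\rho_q(\beta)\le1+\frac{\sqrt{2\beta}}q.
\end{equation}
We now show that no rule improves on $\rho_q(\beta)$. The first step turns the optimality of the constant in \eqref{kappa} into a measure from which hard joint laws can be built.

\begin{lemma}
Let $\beta>0$ and $0<\rho<\rho_q(\beta)$. There is a finitely supported nonnegative measure $\nu$ on pairs $(g,h)\in I^2$ such that
\[
\int(h-g)\,d\nu=0,\qquad\int\log h\,d\nu>\rho,\qquad B(\nu):=\int b(h,g)\,d\nu<\beta,
\]
\[
A(\nu):=\max_{0\le\lambda\le1}\int\log(1-\lambda+\lambda g)\,d\nu<1.
\]
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the set of $(x_0,x_1,x_2,x_3)\in\mathbb R^4$ for which some finitely supported $\nu\ge0$ satisfies
\[
x_0=\int(h-g)\,d\nu,\quad x_1\ge A(\nu),\quad x_2\ge B(\nu),\quad x_3\ge-\int\log h\,d\nu.
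\]
Since $A$ is sublinear, $\mathcal K$ is a convex cone. Suppose the lemma fails. Then $(0,1,\beta,-\rho)$ is not an interior point of $\mathcal K$. By separation there is $c\ne0$ such that $\langle c,x\rangle\ge0$ on $\mathcal K$ and $c_1+c_2\beta\le c_3\rho$.

The form of $\mathcal K$ forces $c_1,c_2,c_3\ge0$. If $c_3=0$, then $c_1=c_2=0$, and also $c_0=0$ because $x_0$ takes both signs. So we may take $c_3=1$. Define
\[
f_\lambda(g,h)=c_0(h-g)+c_1\log(1-\lambda+\lambda g)+c_2b(h,g)-\log h.
\]
Then $\max_\lambda\int f_\lambda\,d\nu\ge0$ for every $\nu$. The integral is continuous and concave in $\lambda$, and linear in $\nu$. For each finite subset of $I^2$, the minimax theorem therefore gives a $\lambda\in[0,1]$ with $f_\lambda\ge0$ on that subset. By compactness of $[0,1]$, a single $\lambda$ works on all of $I^2$.

Since $f_\lambda(1,1)=0$, both partial derivatives vanish at $(1,1)$. This gives $c_0=1$ and $c_1\lambda=1$. Hence $\lambda>0$ and
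\[
0\le\lambda f_\lambda(g,h)=\lambda\phi(h)+\lambda c_2b(h,g)-\phi(1-\lambda+\lambda g).
\]
If $\lambda=1$, the right side vanishes at any point $g=h\ne1$ and has nonzero $h$-derivative there, which is impossible. So $\lambda<1$ and $\lambda c_2\ge\kappa_q(\lambda)$. Then $\rho\ge c_1+c_2\beta\ge(1+\beta\kappa_q(\lambda))/\lambda\ge\rho_q(\beta)$, a contradiction.
\end{proof}

The hard laws hide a few useful streams in a crowd with the same marginals. Let $(G,H)$ be a random pair with finitely many values in $I^2$, such that
\[
\E G=\E H=1+\eta,\qquad0<\eta\le(1-2q)/q.
\]
Take two states and $d$ binary streams with
\begin{equation}\label{model}
\ell_j(1|\theta)=q,\qquad\ell_j(1|\theta^*)=q(1+\eta).
\end{equation}
Assumptions 2 and 3 hold. For a set $J$ of streams, define $P_J\in\Pi(\theta^*)$ as follows. In each round, draw a fresh copy of $(G,H)$. Then draw the signals independently, with mean $qH$ on $J$ and mean $qG$ outside $J$.

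Fix $K\le d$ disjoint groups of $n_0=\lfloor d/K\rfloor$ streams. Let $J$ contain one uniform stream from each group, chosen independently and once for all rounds. Let $\bar\PP^T$ be the law of the first $T$ rounds averaged over $J$, and let $\PP^T_\emptyset$ be their law under $P_\emptyset$. Finally, put
\[
Z=\prod_{t\le T}\Big(\frac{H_t}{G_t}\Big)^{x_t}\Big(\frac{1-qH_t}{1-qG_t}\Big)^{1-x_t},
\]
where $x_1,\ldots,x_T$ are the signals of a stream in $J$. The next lemma is a standard truncated second moment bound, as in \cite{ingster}.

\begin{lemma}
For every $z>0$, the total variation distance between $\bar\PP^T$ and $\PP^T_\emptyset$ is at most $K\big(\PP(Z>z)+\sqrt{z/n_0}\big)$.
\end{lemma}

\begin{proof}
Revealing $(G_t,H_t)_{t\le T}$ can only increase the distance, so we condition on this sequence. The groups are then independent under both laws. The conditional distance is therefore at most $\frac K2\E|n_0^{-1}\sum_jZ_j-1|$. Here $j$ runs over one group, $Z_j$ is the product above evaluated on stream $j$, and the expectation is under $P_\emptyset$. The $Z_j$ are conditionally i.i.d.\ with mean $1$.

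The variable $Z_j\mathbf 1\{Z_j\le z\}$ has variance at most $z$. Hence
\[
\E\Big|\frac1{n_0}\sum_jZ_j-1\Big|\le\sqrt{z/n_0}+2\,\E\big[Z_j\mathbf 1\{Z_j>z\}\big].
\]
By a change of measure, the last expectation is the conditional probability that $Z>z$. Averaging over $(G_t,H_t)_{t\le T}$ completes the proof.
\end{proof}

We can now state the main result.

\begin{theorem}
Fix $q\in(0,1/2)$ and $m\ge2$, and consider the price \eqref{price} under Assumptions 2 and 3. If $\delta\to0$ and $\log d/\log(1/\delta)\to\beta\in[0,\infty)$, then
\[
\mathcal C(d,\delta)\longrightarrow\rho_q(\beta).
\]
The limit is attained by the strategy of Section II-B with $\Delta=1$, a suitable $\lambda$, and $\kappa=\kappa_q(\lambda)$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Fix $\lambda$. By Theorem 1 and Lemma 1b), for every model and every $P$,
\[
\frac{\E_P\sigma}{T^*(P,\delta)}\le\frac{U+Cm\sqrt U}{\lambda\,\kl(1-\delta\|\delta)}.
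\]
Here $U\le(1+\beta\kappa_q(\lambda)+o(1))L$ and $\kl(1-\delta\|\delta)\sim L$. Taking the infimum over $\lambda$ gives $\limsup\mathcal C\le\rho_q(\beta)$. If $\lambda$ moves slowly enough along a minimizing sequence, the strategy attains this bound. The case $\beta=0$ is now complete, because $\rho_q(0)=1\le\mathcal C$.

\emph{The hard model.} Let $\beta>0$ and $0<\rho<\rho_q(\beta)$, and take $\nu$ from Lemma 4. For a small fixed $\varepsilon>0$, let $(G,H)$ have law $\varepsilon\nu$ plus the remaining mass at $(1,1)$. Then $\E G=\E H=1+\eta$, where
\[
\eta=\varepsilon\int(h-1)\,d\nu\ge\varepsilon\int\log h\,d\nu>0.
\]
Choose $\varepsilon$ so that $\varepsilon\nu(I^2)\le1$ and $\eta\le(1-2q)/q$, and use the model \eqref{model}.

\emph{The oracle is fast.} For $\zeta\in(0,1)$ and $|J|=K$, the variable
\[
\zeta+\frac{1-\zeta}{qK}\sum_{j\in J}s_{j,1}
\]
equals $\langle u,r_1\rangle$ for a probability vector $u$. As $K\to\infty$, its expected logarithm under $P_J$ tends to $\E\log(\zeta+(1-\zeta)H)$, by bounded convergence. As $\zeta\to0$, this tends to $\E\log H>\varepsilon\rho$. So we can fix $K$, independently of $d$ and $\delta$, such that $R(P_J)\ge\varepsilon\rho$ whenever $|J|=K$. By Lemma 1c),
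\begin{equation}\label{fast}
T^*(P_J,\delta)\le\frac{L+\log(2/q)}{\varepsilon\rho}.
\end{equation}

\emph{The crowd alone is slow.} We use the construction for bounded means from \cite{honda}. Let $\lambda_*$ attain $A(\nu)$ and put $Y=1-\lambda_*+\lambda_*G$, so that $\E\log Y=\varepsilon A(\nu)$. Since $\E G>1$, we have $\lambda_*>0$. Optimality gives $\E[G/Y]\ge\E[1/Y]$, with equality if $\lambda_*<1$. Together with $(1-\lambda_*)\E[1/Y]+\lambda_*\E[G/Y]=1$, this gives
\[
\E[G/Y]=1,\qquad\E[1/Y]\le1.
\]
Let $G'$ take each value $g$ of $G$ with probability $\PP(G=g)/(1-\lambda_*+\lambda_*g)$, and the value $0$ with the remaining probability. Then $\E G'=1$. Let $Q$ be the law of $d$ signals that, given $G'$, are i.i.d.\ with mean $qG'$. Thus $Q\in\Pi(\theta)$.

Take any $\delta$-reliable rule. Put $T=\lfloor L/\varepsilon\rfloor$ and $F=\{\sigma\le T,\hat\theta=\theta^*\}$, so that $\PP_Q(F)\le\delta$. Fix $A'\in(A(\nu),1)$. Changing measure on the latent variables gives
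\[
\PP_\emptyset^T(F)\le\PP\Big(\sum_{t\le T}\log Y_t>A'L\Big)+e^{A'L}\delta\longrightarrow0,
\]
by the law of large numbers.

\emph{The useful streams cannot be found in time.} The variable $\log Z$ is a sum of $T$ bounded i.i.d.\ terms with mean $\varepsilon B(\nu)$. Fix $B'\in(B(\nu),\beta)$ and put $z=e^{B'L}$. Then $\PP(Z>z)\to0$. Also $z/n_0\to0$, since $n_0=e^{(\beta+o(1))L}$. Lemma 5 gives $\bar\PP^T(F)\to0$, uniformly over rules.

Hence, for each rule, some $J$ satisfies $\PP_{P_J}(\sigma\le T)\le\PP_{P_J}(F)+\delta=o(1)$. For this $J$ we have $\E_{P_J}\sigma\ge(1-o(1))L/\varepsilon$. Comparing with \eqref{fast} gives $\liminf\mathcal C\ge\rho$. Now let $\rho\uparrow\rho_q(\beta)$.
\end{proof}

Theorem 2 concerns high confidence. The square-root law also holds at a fixed confidence level.

\begin{theorem}
Under Assumptions 2 and 3, there are constants $c,C>0$, depending only on $q$ and $m$, such that for all $d\ge1$ and $0<\delta\le1/4$,
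\[
c\left(1+\sqrt{\frac{\log d}{\log(1/\delta)}}\right)\le\mathcal C(d,\delta)\le C\left(1+\sqrt{\frac{\log d}{\log(1/\delta)}}\right).
\]
\end{theorem}

\begin{proof}
For the upper bound, combine $\sigma\le\sum_{\theta\ne\theta^*}\tau(\theta)$ with \eqref{explicit} for $\Delta=1$ and with Lemma 1b). Here $L'=O(L)$ and $\log N\le\log d+O(L)$, because $L\ge\log4$.

Since $\mathcal C\ge1$, for the lower bound we may assume that $\log d/L$ exceeds a large constant depending on $q$. Then $d$ is large as well. Put
\[
T=\lfloor\tfrac12\log_2d\rfloor,\qquad\eta=\tfrac1{16}\sqrt{L/T},\qquad K=\lceil4/(q\eta)\rceil.
\]
We may assume $\eta\le\min\{1/8,(1-2q)/q\}$. Also $K=O(\sqrt{\log d})$. Use the model \eqref{model} with $H=1+\eta$ and $G=1+\eta\pm1/4$, the two signs being equally likely.

Under $P_J$ the streams in $J$ are independent. The variable $V=(qK)^{-1}\sum_{j\in J}s_{j,1}-1$ is at least $-1$. It has mean $\eta$ and variance at most $2/(qK)\le\eta/2$. Since $\log(1+x)\ge x-x^2$ for $x\ge-1/2$, Lemma 1a) gives
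\begin{equation}\label{crowd}
R(P_J)\ge\E\log(1+V/2)\ge\frac\eta2-\frac{\eta^2+\eta/2}4\ge\frac\eta4.
\end{equation}
By Lemma 1c), $T^*(P_J,\delta)=O(L/\eta)=O(\sqrt{LT})$.

Let $Q$ be defined like $P_\emptyset$, except that the plus sign has probability $1/2-2\eta$. The mean of $G$ is then $1$, so $Q\in\Pi(\theta)$. By data processing,
\[
\KL(P_\emptyset\|Q)\le-\tfrac12\log(1-16\eta^2)\le16\eta^2.
\]
Take any $\delta$-reliable rule and let $F=\{\sigma\le T,\hat\theta=\theta^*\}$. Since $\PP_Q(F)\le\delta$, data processing gives $L\,\PP^T_\emptyset(F)-\log2\le16\eta^2T=L/16$. Thus $\PP^T_\emptyset(F)\le9/16$.

Every factor of $Z$ is at most $2$, so $Z\le2^T\le\sqrt d$. Lemma 5 with $z=\sqrt d$ bounds the total variation distance by $K(\sqrt d/n_0)^{1/2}$, which is at most $1/16$ for large $d$. Hence some $J$ satisfies
\[
\PP_{P_J}(\sigma\le T)\le\tfrac9{16}+\tfrac1{16}+\delta\le\tfrac78.
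\]
For this $J$ we have $\E_{P_J}\sigma\ge T/8$. The ratio to $T^*(P_J,\delta)$ is therefore at least a constant times $\sqrt{T/L}$.
\end{proof}

Applying Theorems 2 and 3 and \eqref{rhobounds} along subsequences, we see that, as $\delta\to0$, the price tends to $1$ if and only if $\log d=o(L)$. The lower bounds hold for centralized rules, and hence on every network. It remains to implement the strategy on $\mathcal G$.

\begin{corollary}
Under Assumptions 1--3, with $q$ and $m$ fixed, all agents can reach the same $\delta$-reliable decision in either of the following ways.

a) Each agent uses only its own signals and likelihoods, the common parameters, and a fixed routing table. Each link carries at most $3m(m-1)$ scalars per round. For every $P$, the expected decision time is at most
\[
O\Big(1+\sqrt{D\log(d/q)/L}+D/L\Big)\,T^*(P,\delta).
\]
If $D\log(d/q)=o(L)$, suitable parameters make the factor $1+o(1)$.

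b) The agents share their likelihoods and relay their signals. If $\log d/L\to\beta<\infty$ and $D=o(L)$, suitable parameters make the factor at most $\rho_q(\beta)+o(1)$.
\end{corollary}

\begin{proof}
a) Each agent stores the unnormalized weights of its own streams. Then $g_t$ is the ratio of two sums over agents. Fix a root and shortest-path trees into and out of it. For each ordered pair of states, the two sums for round $t$ are accumulated along the first tree in $D$ rounds. The root then sends $g_t$ along the second tree in at most $D$ rounds. Successive rounds are pipelined. Thus $\Delta=2D$ is feasible, and every agent knows the decision by time $\sigma+2D$.

Lemma 1 gives $T^*(P,\delta)\ge L/(3\log(1/q))$, so the delay adds $O(D/L)$ to the factor. The two claims now follow from Theorem 1, as in the upper bounds of Theorems 3 and 2.

b) Every agent receives all signals within $D$ rounds and runs the strategy with $\Delta=1$. The delay again adds $O(D/L)$ to the factor, and Theorem 2 applies.
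\end{proof}

\section{Examples}

\subsection{Learning from correlated views}

\begin{example}
One agent has two binary views, each with $\ell(1|\theta)=1/2$ and $\ell(1|\theta^*)=(1+\eta)/2$. If the views are copies of each other, then $R(P)=\kl(\frac{1+\eta}2\|\frac12)\approx\eta^2/2$.

Suppose instead that they are never both $0$. Then $P(1,1)=\eta$ and $P(1,0)=P(0,1)=(1-\eta)/2$. Every $Q\in\Pi(\theta)$ has $Q(1,1)=Q(0,0)=x$ and $Q(1,0)=Q(0,1)=1/2-x$ for some $x$. The divergence is smallest at $x=\eta/2$, which gives $R(P)=\eta\log2$. The ratio of the two rates is unbounded as $\eta\to0$.

Take $\eta=0.01$ and $\delta=10^{-3}$. Under either law, and for any view weights, the log-belief ratio of \cite{sui} has drift about $5\times10^{-5}$. This drift needs about $138{,}000$ rounds to reach $\log(1/\delta)$. By Lemma 1b), essentially that many rounds are necessary when the views are copies. Under the second law, \eqref{explicit} with $q=0.495$, $N=4$ and $\Delta=1$ shows that our strategy stops within $2{,}440$ rounds on average. It is not told which law holds.
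\end{example}

\subsection{Learning from an independent crowd}

\begin{example}
In the model \eqref{model} with $\eta\le1/8$, let $P$ make all streams independent, and let $d\ge4/(q\eta)$. The calculation in \eqref{crowd} gives $R(P)\ge\eta/4$, whereas a single stream has divergence of order $\eta^2$. Our strategy obtains this gain, up to the factor in Theorem 3, without assuming independence.

The gain saturates. By Lemma 1a) and Jensen's inequality, $R(P)\le\log\max_a\bar r_a=\log(1+\eta)$ for every $d$ and every joint law. A Bayesian entitled to \emph{assume} independence under both states would have a rate of order $d\eta^2$. By Lemma 1b), no rule that is reliable under all correlations can match that rate for large $d$. This is why the oracle in \eqref{price} is held to the same error requirement as the agents.
\end{example}

\section{Conclusion and future work}

For correctly specified discrete signals with likelihoods bounded below, and a bounded number of states, we have determined what it costs not to know how the views are correlated. The worst-case cost in decision time is a factor of order $1+\sqrt{\log d/\log(1/\delta)}$, with exact limit $\rho_q(\beta)$ at high confidence. A multiplicative update of the view weights attains it without estimating the joint law.

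Three questions remain open. First, continuous signals are covered only after quantization, and the oracle then sees the quantized signals too. By \eqref{rhobounds}, some dependence on $q$ is unavoidable, but it may disappear for restricted families such as jointly Gaussian views. Second, we do not know whether the factor $\sqrt D$ in Corollary 1a) is necessary when messages are short. Third, our upper bound relies on correct marginals, so the misleading views of Circumstance 2 in \cite{sui} need a separate analysis.

\end{document}
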